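# THE MAXIMUM SMEAR RULE IN INTERVAL GLOBAL OPTIMIZATION: SHARP BOUNDS FOR THE MEAN VALUE FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subdivision direction selection rules are compared with the smallest family of boxes that verifies a global minimum to a given accuracy. The objective is polynomial or real analytic, its minimum is unconstrained, boxes are tested with the mean value form alone, and the gradient enclosure is exact in magnitude up to a constant factor. Under these assumptions an explicit integral gives the size $N^*$ of the smallest family up to constants. In dimension $n\ge2$ the maximum smear rule needs at most $(N^*)^{\lfloor n/2\rfloor}$ boxes, up to logarithmic factors, and this exponent cannot be lowered. The rule is therefore nearly optimal on every such problem for $n=2,3$, but not for $n\ge4$. It never needs more than a constant multiple of the boxes used by the widest side rule. For $n\ge6$ there are polynomials of bounded degree on which every bisection rule loses a power of the accuracy. A method that also undoes bisections of small smear needs only $O(N^*)$ evaluations in every dimension. The constants depend on the dimension and on one regularity parameter.

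**Key words.** global optimization, interval subdivision, maximum smear, mean value form, instance optimality

**AMS subject classifications.** 65K05, 65G30, 90C26

## 1. Introduction

Consider the problem

$$f^*=\min_{x\in X}f(x),\tag{1}$$

where $X\subset\mathbb R^n$ is a box. For a box $Y=Y_1\times\dots\times Y_n$, let $m(Y)$ be its midpoint and $w_i(Y)$ the width of $Y_i$. Let $F_i'(Y)$ be an interval enclosing $\partial_if$ on $Y$, and let $|F_i'(Y)|$ be the largest absolute value in this interval. The *smear* of $Y$ in direction $i$ is $D_i(Y)=w_i(Y)|F_i'(Y)|$. The mean value form is the inclusion function

$$F(Y)=f(m(Y))+\sum_iF_i'(Y)\,(Y_i-m(Y_i))=f(m(Y))+\Big[-\tfrac12,\tfrac12\Big]\sum_iD_i(Y).\tag{2}$$

A subdivision method must choose the direction of each bisection. Csendes and Ratz [7] studied the convergence of four rules for this choice. In their experiments the best was Rule C, which takes the direction of largest smear [11], and it was closely followed by their Rule B. They regarded the problem class as too wide for a theoretical comparison of the rules. This leaves two questions. Is Rule C provably at least as good as bisecting the widest side? How far is it from the best possible subdivision of a given problem?

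We answer both for the form (2), from which Rule C was derived. We assume an unconstrained minimum, a regularity property shared by polynomials and analytic functions, and gradient enclosures that overestimate by a bounded factor. The precise assumptions are in Section 2.

The benchmark is the least number $N^*$ of boxes that cover $X$ and satisfy $\min F(Y)\ge f^*-\varepsilon$. These boxes may overlap and may have arbitrary endpoints. For $X=[0,1]^n$ we show that $N^*$ is within constant factors of

$$J=\int_X\prod_{i=1}^n\Big(1+\frac{|\partial_if(x)|}{f(x)-f^*+\varepsilon}\Big)\,dx.\tag{3}$$

A small modification of Rule C attains this order (Section 3). Rule C itself is at least as good as the widest side rule up to a constant, and for $n\ge2$ it needs at most $(N^*)^{\lfloor n/2\rfloor}$ boxes up to logarithms (Section 4). This exponent is sharp, and for $n\ge6$ no choice of bisection directions attains $N^*$ on all polynomials of bounded degree, even up to logarithms (Section 5).

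Earlier theory for these rules concerns convergence [7, 13] and worst-case convergence speed [6]. Kearfott and Kreinovich [10] gave a theoretical argument in favor of Rule C. Comparisons with the smallest certificate go back to Hansen, Jaumard and Lu [9] for univariate Lipschitz functions. Integral bounds for multivariate Lipschitz problems appear in [2]; see also [14]. There the norm is fixed in advance, so box shapes need not be adapted to the function.

The closest analogue of (3) known to us is in approximation theory. Cohen and Mirebeau [5] use products of partial derivatives and greedy bisection for piecewise constant approximation on rectangles. Overlapping dyadic boxes serve as certificates for database joins in [1]. For integer programs, branching rules are compared with smallest trees in [3, 8]. We know of no earlier bound of this kind for the smear rule.

## 2. Model algorithm, direction selection rules and assumptions

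Smears do not change when the variables are rescaled, so we take $X=[0,1]^n$. All boxes have positive volume, and arithmetic is exact. We use the following form of the model algorithm of [7], with $F$ given by (2) and $\varepsilon>0$.

**Step 0.** Start with the list $(X)$.

**Step 1.** Take a box $Y$ of the list with smallest $\min F(Y)$. If the width of $F(Y)$ is less than $\varepsilon$, stop.

**Step 2.** Select a direction, replace $Y$ by its two halves in that direction, and go to Step 1.

The cut-off test only shortens the list, so we omit it. The monotonicity test deletes $Y$ if $0\notin F_i'(Y)$ for some $i$. It is not used unless we say so. For a rule $R$, let $N_R$ be the number of leaves of the resulting tree.

**DEFINITION 2.1.** *A box $Y\subseteq X$ is* certified *if $\min F(Y)\ge f^*-\varepsilon$. A* certificate *is a finite cover of $X$ by certified boxes, and $N^*$ is the least size of a certificate.*

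When the algorithm stops, its leaves form a certificate. Hence $N_R\ge N^*$ for every rule.

**Rule A** bisects the widest side, measured in the original scaling. It is an *oblivious* rule: the selected direction depends only on the depth of the box in the tree.

**Rule C** maximizes $D_i(Y)$. More generally, a *smear rule* selects any $k$ with $D_k(Y)\ge\frac12\max_iD_i(Y)$.

**Rule B** maximizes the product of $w_i(Y)$ and the width of $F_i'(Y)$. An interval containing zero has width between one and two times its largest absolute value. Thus Rule B is a smear rule when the monotonicity test is used.

We make three assumptions, with one constant $K\ge1$. Put $\hat X=[-1/K,1+1/K]^n$, and let $f$ be twice continuously differentiable on $\hat X$.

- **(A1)** $f\ge f^*$ on $\hat X$.
- **(A2)** The restriction $h$ of any $\partial_if$ to any axis-parallel segment in $\hat X$, of length $w$, changes sign at most $K$ times and satisfies $w\max|h'|\le K\max|h|$.
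- **(A3)** $|F_i'(Y)|\le K\max_Y|\partial_if|$ for all $i$ and all boxes $Y\subseteq X$.

Assumption (A1) says that the minimum is unconstrained. It holds for large $K$ if all global minimizers are interior. It implies that the global minimizers are stationary, so the monotonicity test never removes them.

Assumption (A3) holds for exact ranges. For polynomials it also holds for the Bernstein form, with $K$ depending only on $n$ and the degree: map $Y$ to the unit cube and use the equivalence of norms. It can fail for natural interval extensions.

**PROPOSITION 2.2.** *Assumption (A2) holds with $K=2r^2$ for polynomials of degree at most $r\ge1$ in each variable. It holds with some $K$ for every function that is real analytic near $X$.*

*Proof.* The first assertion follows from Markov's inequality, $w\max|h'|\le2r^2\max|h|$.

The second follows by a standard Noetherian argument. Fix $h=\partial_if$ and a direction $j$. The ring of analytic germs is Noetherian, so near each point there is a relation $\partial_j^rh=\sum_{k<r}a_k\partial_j^kh$ with bounded coefficients. Finitely many such neighborhoods cover a compact neighborhood of $X$.

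Restrict $h$ to a short segment of length $w$ in direction $j$, and rescale it to a function $\varphi$ on $[0,1]$. In the maximum norm,

$$\|\varphi^{(r)}\|\le Cw\max_{k<r}\|\varphi^{(k)}\|.$$

Taylor's formula gives $\max_{k\le r}\|\varphi^{(k)}\|\le C_r(\|\varphi\|+\|\varphi^{(r)}\|)$. So $\|\varphi'\|\le2C_r\|\varphi\|$ for small $w$. If $\varphi$ has $r$ zeros, Rolle's theorem gives $\max_{k<r}\|\varphi^{(k)}\|\le\|\varphi^{(r)}\|$, which forces $\varphi=0$ for small $w$. A longer segment can be divided into a bounded number of equal short ones. ∎

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $n$ and $K$, and $a\asymp b$ if $a\lesssim b\lesssim a$. We put

$$g=f-f^*+\varepsilon,\qquad \rho_i=1+\frac{|\partial_if|}{g},\qquad d_i(Y)=w_i(Y)\max_Y|\partial_if|,$$

$$d(Y)=\max_id_i(Y),\qquad \ell=\log_2\big(2+d(X)/\varepsilon\big).$$

Thus $d_i\le D_i\le Kd_i$ and $J=\int_X\prod_i\rho_i\ge1$.

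A box is *dyadic* if it arises from $X$ by bisections. A side of width $2^{-s}$ has *level* $s$. To *double* a dyadic side other than $[0,1]$ is to replace it by the dyadic interval of which it is a half.

## 3. The smallest certificate and a method that attains it

Assumptions (A1)–(A3) are in force throughout Sections 3 and 4.

**LEMMA 3.1.** *Let $Y'\subseteq Y\subseteq\hat X$ be boxes.*

(a) $d_i(Y')\ge(\operatorname{vol}Y'/\operatorname{vol}Y)^{K+1}d_i(Y)$.

(b) *If $Y'$ and $Y$ differ only in side $j$, then $d_i(Y)\le d_i(Y')+Kd_j(Y)$ for $i\ne j$.*

(c) *There is a box $E(Y)\subseteq Y$ with $\operatorname{vol}E(Y)\gtrsim\operatorname{vol}Y$ on which $g\gtrsim d(Y)$ and $w_i(Y)|\partial_if|\gtrsim d_i(Y)$ for all $i$.*

*Proof.* By (A2),

$$w_j(Y)\max_Y|\partial_j\partial_if|\le K\max_Y|\partial_if|.\tag{4}$$

Removing a fraction $\delta$ from one end of a side therefore leaves at least the fraction $1-K\delta$ of $\max|\partial_if|$. Repeating this and letting $\delta\to0$, we find that passing from $Y$ to $Y'$ leaves at least the fraction $(\operatorname{vol}Y'/\operatorname{vol}Y)^K$. This gives (a).

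For (b), interchange $i$ and $j$ in (4) and integrate in direction $j$.

For (c), put $Y^0=Y$. For $i=1,\dots,n$ choose $Y^i\subseteq Y^{i-1}$, with all sides smaller by the factor $2nK$, containing a point where $|\partial_if|$ is largest on $Y^{i-1}$. By (4), $|\partial_if|$ is at least half of that maximum on $Y^i$. With (a), this proves the derivative bounds on $Y^n$.

Let $E(Y)$ be the box concentric with $Y^n$ and with half its side lengths. Choose $k$ with $d_k(Y)=d(Y)$. From any point of $E(Y)$ we can move downhill in direction $k$ by $w_k(Y^n)/4$ within $Y^n$. This decreases $g$ by an amount $\gtrsim d(Y)$, and $g$ stays positive. ∎

**LEMMA 3.2.** *If $Y$ is certified, then $w_i(Y)\rho_i(x)\lesssim1$ for all $i$ and all $x\in Y$. Consequently $J\lesssim N^*$.*

*Proof.* It suffices to show that $g(x)\gtrsim d(Y)$. Choose $k$ with $d_k(Y)=d(Y)$, and put $\mu=\max_Y|\partial_kf|$ and $m=m(Y)$. Since $Y$ is certified, $g(m)\ge\frac12\sum_id_i(Y)$.

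Suppose that $|\partial_kf(x)|\le\mu/2$. By (4), $|\partial_kf|\le3\mu/4$ on the initial fraction $1/(2nK)$ of the segment from $x$ to $m$. Integrating along this segment gives

$$g(m)-g(x)\le\frac12\sum_id_i(Y)-\frac{d(Y)}{16nK},$$

which proves the claim in this case.

Suppose that $|\partial_kf(x)|>\mu/2$. Extend side $k$ of $Y$ by $w_k(Y)/K$ at both ends. The new box lies in $\hat X$, and on it $|\partial_k^2f|\lesssim\mu/w_k(Y)$ by Lemma 3.1(a) and (4). We can therefore move downhill from $x$ in direction $k$, over a distance $\gtrsim w_k(Y)$, with slope at least $\mu/4$. By (A1), $g$ stays positive, so $g(x)\gtrsim d(Y)$.

Each certified box thus contributes $O(1)$ to the integral (3). ∎

The next notion describes boxes on which $f$ comes close to $f^*$ and which are not needlessly thin in any direction.

**DEFINITION 3.3.** *Let $A\ge1$. A dyadic box $Y$ is $A$-fitted if $\min_Yg\le Ad(Y)$, and if $d(Y)\le Ad_i(Y)$ for every $i$ with $Y_i\ne[0,1]$. We also count $X$ as $A$-fitted.*

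**LEMMA 3.4.** *Let $A\lesssim1$.*

(a) *There are $O(J)$ $A$-fitted boxes.*

(b) *If $n-1$ sides are prescribed, there are $O(\ell)$ $A$-fitted boxes with these sides.*

(c) *Every side of an $A$-fitted box has level $O(\ell)$.*

*Proof.* Let $Y\ne X$ be $A$-fitted. Then $\max_Yg\le(A+n)d(Y)$. Lemma 3.1(c) gives

$$g\asymp d(Y)\quad\text{and}\quad w_i(Y)\rho_i\asymp1\quad(i=1,\dots,n)\qquad\text{on }E(Y).$$

A point of $E(Y)$ therefore determines the levels of all sides of $Y$ up to $O(1)$ choices. So each point lies in $O(1)$ of the sets $E(Y)$. Since $\int_{E(Y)}\prod_i\rho_i\gtrsim1$, part (a) follows.

For (b), prescribe all sides except side $i$, and let $v$ be the product of their widths. Each box in question has $\int_{E(Y)}\rho_i\gtrsim v$. On a line in direction $i$, the function $\log g$ has at most $K+1$ intervals of monotonicity, and $\varepsilon\le g\le\varepsilon+nd(X)$. Hence $\int_0^1\rho_i\,dx_i\lesssim\ell$. Integrating over the prescribed sides and using the bounded overlap proves (b).

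Finally, $Y_i\ne[0,1]$ implies $\varepsilon\le A^2d_i(Y)\le A^2w_i(Y)d(X)$. This gives (c). ∎

**LEMMA 3.5.** (a) *Along any chain of bisections made by a smear rule, $d$ is at least halved every $O(1)$ steps.*

(b) *Let $Y$ be dyadic with $d(Y)\le\lambda$. Let $W$ arise from $Y$ by successive doublings, each in a direction $j$ for which the current box has $d_j\le\lambda$. Then $d(W)\lesssim\lambda$.*

*Proof.* (a) A selected direction $k$ has $d_k\ge d/(2K)$. The bisection at least halves $d_k$ and increases no other $d_i$. So each direction is selected at most $\lceil\log_24K\rceil$ times before $d$ has been halved.

(b) Just after a doubling in direction $j$ we have $d_j\le2^{K+1}\lambda$, by Lemma 3.1(a). Such a doubling at least doubles $d_j$, and no doubling decreases it. The values of $d_j$ just after the doublings in direction $j$ therefore sum to at most $2^{K+2}\lambda$. Now apply Lemma 3.1(b) to all steps after the last doubling in direction $i$, or to all steps if there was none. We obtain $d_i(W)\le2^{K+1}\lambda+nK2^{K+2}\lambda$. ∎

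Part (b) allows us to take back bisections that have become useless, however many there are. The following *merging algorithm* does this. It needs no knowledge of $f^*$ or $K$.

**Step 0.** Put $\mathcal L=\{X\}$, $\lambda=\max_iD_i(X)$ and $z=+\infty$.

**Step 1.** Halve $\lambda$. Bisect the boxes of $\mathcal L$ by Rule C until every piece $Y$ has $\max_iD_i(Y)\le\lambda$.

**Step 2.** Replace $z$ by the minimum of $z$ and the values of $f$ at the midpoints of all pieces. Discard the pieces with $\min F(Y)\ge z-\varepsilon$. If none remains, return $[z-\varepsilon,z]$.

**Step 3.** For each remaining piece $Y$: while there is a side $Y_j\ne[0,1]$ with $D_j(Y)<\lambda/4$, double it.

**Step 4.** Let $\mathcal L$ be the set of distinct boxes so obtained, and go to Step 1.

**THEOREM 3.6.** *Under (A1)–(A3), $N^*\asymp J$. The merging algorithm returns an interval of width $\varepsilon$ containing $f^*$ after $O(N^*)$ evaluations of $f$ and $F'$. The constants depend only on $n$ and $K$.*

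*Proof.* 1. The discarded pieces and the current boxes always cover $X$. Once $n\lambda/2\le\varepsilon$, every piece is discarded. At the end, all discarded pieces satisfy $\min F(Y)\ge z-\varepsilon\ge f^*-\varepsilon$. They form a certificate, and the returned interval contains $f^*$.

2. Suppose that a piece $Y$ survives Step 2. Since $z\le f(m(Y))$, we have $\varepsilon<n\lambda/2$. A global minimizer lies in a piece discarded earlier or in a current piece. In the first case $z\le f^*+\varepsilon$, and in the second $z\le f^*+n\lambda/2$. In both cases,

$$g(m(Y))<z-f^*+n\lambda/2\le n\lambda.$$

Let $W$ be the box obtained from $Y$ in Step 3. Then $\min_Wg\le n\lambda$, and $d(W)\lesssim\lambda$ by Lemma 3.5(b). Every side $W_j\ne[0,1]$ has $d_j(W)\ge\lambda/(4K)$.

Thus every $W\ne X$ in the new list is $O(1)$-fitted and has $d(W)\asymp\lambda$. It can occur in only $O(1)$ rounds. The box $X$ occurs only while $d(X)\lesssim\lambda$, which is also for $O(1)$ rounds. By Lemma 3.4(a), the total length of all lists is $O(J)$.

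3. By Lemma 3.5(a), a listed box $W$ produces $O(1)$ pieces in the next round, each of volume $\gtrsim\operatorname{vol}W$. Let $Y$ be such a piece, with $Y_j\ne[0,1]$. Either $W_j\ne[0,1]$, or direction $j$ was selected in this round at a box with $D_j>\lambda$. In both cases Lemma 3.1(a) gives $d_j(Y)\gtrsim\lambda$. Hence Step 3 makes $O(1)$ doublings per piece.

The algorithm therefore uses $O(J)$ evaluations, and $N^*\lesssim J$. Lemma 3.2 gives the reverse inequality. ∎

## 4. Efficiency and the direction selection rules

We return to the model algorithm, which never undoes a bisection. Suppose that it uses a smear rule, with or without the monotonicity test. Let $Y$ be a half of a box $Z$ that was bisected in direction $i$.

A global minimizer always remains in the list, so $\min F(Z)\le f^*$. The algorithm did not stop at $Z$, so $\sum_jD_j(Z)\ge\varepsilon$. Hence $g(m(Z))\le\frac32\sum_jD_j(Z)$, and so $\max_Zg\lesssim d(Z)\le2Kd_i(Z)$. By Lemma 3.1(a),

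$$\max_Yg\lesssim d_i(Y)\qquad\text{and}\qquad d(Y)\lesssim d_i(Y).\tag{5}$$

We first compare smear rules with Rule A.

**THEOREM 4.1.** *Assume (A1)–(A3). Let $S$ be a smear rule, used with or without the monotonicity test. Let $R$ be an oblivious rule, used without it. Then $N_S\lesssim N_R$. In particular, this holds for Rule A under every scaling of the variables, with the same constant.*

*Proof.* We may assume that $N_R$ is finite. Let $s_j(t)$ be the level of side $j$ at depth $t$ in the tree of $R$. Let $\tau(x)$ be the depth of the leaf containing $x$, defined for almost every $x$. Then $N_R=\int_X2^{\tau}$.

Let $Y$ be a node of the tree of $S$, created by a bisection in direction $i$, and let $l_j(Y)$ be the levels of its sides. By (5) and Lemma 3.1(c), we have $\rho_i\gtrsim1/w_i(Y)$ and $g\asymp d(Y)$ on $E(Y)$. Lemma 3.2, applied to the leaves of $R$, gives a constant $c\ge0$ such that

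$$s_i(\tau(x))\ge l_i(Y)-c\qquad\text{for almost all }x\in E(Y).\tag{6}$$

Let $t(Y)$ be the least $t$ with $s_j(t)\ge l_j(Y)-c$ for all $j$. We have $t(X)=0$, and $t(Y)$ is finite by (6) and induction. Call $Y$ a *record* if $t(Y)$ exceeds the value at its parent. For a record, (6) gives $\tau\ge t(Y)$ on $E(Y)$.

A node with value $t$ has volume at least $2^{-t-nc}$. So there are $O(1)$ nodes with value zero. The number of nodes that lie in a record $Y$ and have the value $t(Y)$ is

$$\lesssim2^{t(Y)}\operatorname{vol}Y\lesssim\int_{E(Y)}2^\tau.$$

Every node is counted in one of these two ways.

For almost every $x$, the nodes $Y$ with $x\in E(Y)$ lie on one chain and satisfy $d(Y)\asymp g(x)$. By Lemma 3.5(a) there are $O(1)$ of them. Summing over the records proves the theorem. ∎

To compare smear rules with arbitrary certificates, we need a counting lemma. It uses Shearer's inequality [4] in the following form. Let $\mathcal V$ be a finite set of $n$-tuples, and let a family of index sets contain each of $1,\dots,n$ at least twice. Then $|\mathcal V|^2$ is at most the product of the sizes of the projections of $\mathcal V$ onto these sets.

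**LEMMA 4.2.** *Let $n\ge2$. Let $\mathcal S$ be a family of dyadic boxes with levels at most $L$, of which at most $q$ share any $n-1$ prescribed sides. Let $\mathcal Y$ consist of the dyadic boxes $Y$ such that, for each $i$, some $W^i\in\mathcal S$ satisfies $W^i\supseteq Y$ and $W^i_i=Y_i$. Then*

$$|\mathcal Y|\le(L+1)^{n(n-1)}\,q^n\,|\mathcal S|^{\lfloor n/2\rfloor}.$$

*Proof.* Choose $W^1,\dots,W^n$ for each $Y$, and let $\sigma^k_j$ be the level of side $j$ of $W^k$. Note that $\sigma^j_j\ge\sigma^k_j$ for all $k$. Fix the numbers $\sigma^k_j$ with $k\ne j$, which can be done in $(L+1)^{n(n-1)}$ ways. We count the boxes $Y$ belonging to this choice.

For each $j$, choose $s(j)\ne j$ that maximizes $\sigma^k_j$ over $k\ne j$. If $n$ is even, put $I=\{1,\dots,n\}$. If $n$ is odd, then $s$ cannot be an involution, since it has no fixed point. In this case choose $r$ with $s(s(r))\ne r$, and put $I=\{1,\dots,n\}\setminus\{r\}$. In both cases $|I|=2\lfloor n/2\rfloor$.

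Let $\tau_j$ be the second largest of the numbers $\sigma_j^k$, $k\in I$, counted with multiplicity. It depends only on the fixed numbers. Let $V$ be the dyadic box with levels $\tau_1,\dots,\tau_n$ that contains $Y$.

For $k\in I$, the box $W^k$ determines the sides $V_j$ with $\sigma^k_j\ge\tau_j$. This set of indices $j$ always contains $k$, so it too depends only on the fixed numbers. Each $j$ lies in at least two of these sets. By Shearer's inequality, at most $|\mathcal S|^{|I|/2}$ boxes $V$ occur.

It remains to show that $V$ determines $Y$ up to $q^n$ choices. Whenever the sides of $W^i$ other than side $i$ are known, there are at most $q$ choices for $Y_i=W^i_i$.

For distinct $i,j\in I$ we have $\sigma^j_j\ge\sigma^i_j$, and hence $\sigma^i_j\le\tau_j$. So $V$ determines $W^i_j$. For even $n$ this completes the proof.

For odd $n$, put $p=s(r)$. We recover the sides of $Y$ in three steps.

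1. Let $i\in I\setminus\{p\}$. Since $\sigma^p_r\ge\sigma^i_r$, we also have $\sigma^i_r\le\tau_r$. Thus $V$ leaves at most $q$ choices for $Y_i$.
2. These sides $Y_i$ determine the sides of $W^r$ with indices other than $p$ and $r$. The indices $p$ and $s(p)$ are distinct members of $I$, and $\sigma^p_p\ge\sigma^{s(p)}_p\ge\sigma^r_p$. Hence $\sigma_p^r\le\tau_p$, and $V$ determines $W^r_p$. This leaves at most $q$ choices for $Y_r$.
3. All sides of $W^p$ except side $p$ are now known. This leaves at most $q$ choices for $Y_p$. ∎

**THEOREM 4.3.** *Assume (A1)–(A3), and let $n\ge2$. Every smear rule $S$, used with or without the monotonicity test, satisfies*

$$N_S\lesssim\ell^{\,n^2}\,(N^*)^{\lfloor n/2\rfloor}.$$

*In particular, for $n=2$ and $n=3$ its tree is within a polylogarithmic factor of the smallest certificate.*

*Proof.* Let $Y$ be a node of the tree, and fix $i$. If $Y_i=[0,1]$, put $W^i=X$. Otherwise let $Z\supseteq Y$ be the node created by the last bisection in direction $i$ on the path to $Y$. Then $Z_i=Y_i$. With $\lambda=d(Z)$, (5) gives $\max_Zg\lesssim\lambda\lesssim d_i(Z)$.

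Starting from $Z$, double sides $j\ne i$ as long as one of them differs from $[0,1]$ and has $d_j\le\lambda$. Call the result $W^i$. By Lemma 3.5(b), $\lambda\le d(W^i)\lesssim\lambda$. Every side of $W^i$ other than $[0,1]$ has $d_j(W^i)\gtrsim\lambda$, and $\min_{W^i}g\lesssim\lambda$. So $W^i$ is $A$-fitted for a constant $A$, it contains $Y$, and $W^i_i=Y_i$.

Apply Lemma 4.2 to the family $\mathcal S$ of $A$-fitted boxes. By Lemmas 3.4 and 3.2, we have $L,q\lesssim\ell$ and $|\mathcal S|\lesssim J\lesssim N^*$. ∎

**EXAMPLE 1.** Let $f=x_1^2x_2^4$ on $[0,1]^2$, a function used in [7]. The main term of the integrand in (3) is $8(f/g)^2/(x_1x_2)$, so $N^*\asymp\log^2(1/\varepsilon)$ as $\varepsilon\to0$. By Theorem 4.3, Rule C needs polylogarithmically many boxes. The boxes of Rule A have comparable sides, so Lemma 3.2 gives $N_A\gtrsim\int_X\rho_1^2\gtrsim\varepsilon^{-1/2}$. Thus the inequality of Theorem 4.1 cannot be reversed.

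## 5. Limits of direction selection

In this section the $F_i'$ are exact ranges, so $D_i=d_i$. The implied constants may depend on the fixed polynomials and exponents used in the constructions. We first show that the exponent in Theorem 4.3 is sharp.

**THEOREM 5.1.** *Let $n\ge4$ and $0<\delta<1$. There are a polynomial satisfying (A1)–(A3) and a number $a>0$ with the following property. With exact gradient ranges and without the monotonicity test, every smear rule $S$ satisfies*

$$N_S\ge\varepsilon^{-a}(N^*)^{\lfloor n/2\rfloor-\delta}$$

*for all sufficiently small $\varepsilon$.*

*Proof.* Put $p=\lfloor n/2\rfloor$. Name $2p$ of the variables $x,y$ and $u_k,v_k$ for $1\le k<p$. A remaining variable is not used. Let $b=260p^2$ and $\alpha=pb$, and let $c>32p^2(\alpha+2)$ be an even integer. Define

$$P_k=x^4+y^{4kb}+x^2y^{(2k-1)b}(u_k-v_k)^b,\qquad Q=(x-y^\alpha)^2+y^{2\alpha+2},$$

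$$f=y^c\,Q\prod_{k<p}P_k.$$

Then $f\ge0=f^*$ on $\mathbb R^n$, so (A1)–(A3) hold.

The diagonals $u_k=v_k$ matter in disjoint ranges of $x$, and the valley of $Q$ lies below all these ranges. A certificate pays the sum of the costs of these $p$ features. We show that a smear rule pays their product.

1. *The smallest certificate.* For $y>0$ put

$$R=Q^{-1/2},\qquad\Gamma_k=\Big(\frac{x^2y^{(2k-1)b}}{x^4+y^{4kb}}\Big)^{1/b}.$$

Differentiating the terms of $P_k$ separately gives $|\partial_x\log P_k|\lesssim1/\max(x,y^\alpha)\lesssim R$ and $|\partial_y\log P_k|\lesssim1/y$. Consequently

$$1+|\partial_x\log f|\lesssim R,\qquad1+|\partial_y\log f|\lesssim\frac{1+y^\alpha R}{y},$$

$$|\partial_{u_k}\log f|=|\partial_{v_k}\log f|=\frac{b\,\Gamma_k^b|u_k-v_k|^{b-1}}{1+\Gamma_k^b|u_k-v_k|^b}\lesssim\frac{\Gamma_k}{1+\Gamma_k|u_k-v_k|}.\tag{7}$$

The integral of $\prod_i(1+|\partial_i\log f|)$ over all $u_k,v_k$ is therefore

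$$\lesssim\frac Ry\,(1+y^\alpha R)\prod_k(1+\Gamma_k).\tag{8}$$

We always have $\Gamma_k\le1/y$ and $y^\alpha R\le1/y$. The inequality $\Gamma_k>1$ requires $y^{(2k+1)b}<x^2<y^{(2k-1)b}$, so it holds for at most one $k$. When it holds, $x>y^{\alpha-b/2}$. Then $y^\alpha R\le2$, because either $y>1/2$ or $x\ge2y^\alpha$.

Thus (8) is always $O(R/y^2)$. Moreover, $\int_0^1R\,dx\lesssim\log(2/y)$. Since $f/g\le1$, we have $\prod_i\rho_i\le1+(f/g)\prod_i(1+|\partial_i\log f|)$. As $f\lesssim y^c$, Theorem 3.6 gives

$$N^*\lesssim1+\int_0^1\min\Big(1,\frac{y^c}\varepsilon\Big)\frac{\log(2/y)}{y^2}\,dy\lesssim\varepsilon^{-1/c}\log\frac1\varepsilon.\tag{9}$$

2. *Test points.* We have $f\ge y^{c+c_0}$, where $c_0=2\alpha+2+\sum_{k<p}4kb$ does not depend on $c$. Let $t$ be the power of two with $\varepsilon^{1/(c+c_0)}\le t<2\varepsilon^{1/(c+c_0)}$. The test points are the points with

$$t<y<2t,\qquad x=y^\alpha+y^{\alpha+1},\qquad u_k=v_k\quad(k<p).$$

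At these points $f\ge\varepsilon$, $\partial_x\log f\ge y^{-\alpha-1}$ and $\partial_y\log f=-\alpha y^{-2}+O(1/y)$. By Lemma 3.2, for small $\varepsilon$, a leaf containing a test point has

$$w_x\lesssim t^{\alpha+1},\qquad w_y\lesssim t^2.\tag{10}$$

3. *The path to such a leaf.* Let $Y$ be a node of this path that is bisected in direction $x$, and put $M=\max_Yf>0$. The degree of $f$ in $x$ is less than $4p$. Markov's inequality and the definition of a smear rule give

$$d_x(Y)\le32p^2M,\qquad d(Y)\le64p^2M.\tag{11}$$

The operator $y\partial_y+\alpha x\partial_x$ maps $Q$ and each $P_k$ to a nonnegative function. Hence $y\partial_yf+\alpha x\partial_xf\ge cf$.

Consider the first bisection in direction $x$ on the path, and suppose that the $y$-side contains zero. Evaluating the last inequality at a maximum point gives $cM\le d_y+\alpha d_x\le32p^2(\alpha+2)M$, contrary to the choice of $c$. From this node on, the $y$-side is therefore a dyadic interval inside $[t,2t]$.

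Fix $k<p$. By (10), the path contains a node $Y$ whose $x$-side $[0,t^{kb}]$ is bisected. Put $\beta=\max_Y|u_k-v_k|$. Since $Y$ contains a test point,

$$\tfrac12w_{u_k}(Y)\le\beta\le w_{u_k}(Y)+w_{v_k}(Y).$$

As $t^{kb}\ge2(2t)^\alpha$ for small $t$, the maximum $M$ is attained at a point with $x=t^{kb}$ and $|u_k-v_k|=\beta$. At this point $\Gamma_k\gtrsim1/t$.

If $\Gamma_k\beta\ge1$ there, then (7) gives $d_{u_k}(Y)+d_{v_k}(Y)\ge bM/2=130p^2M$, contrary to (11). Hence $\beta\lesssim t$, and the leaf has $w_{u_k}\lesssim t$.

4. *Counting.* The test points project onto a set of volume $t$ in the coordinates $(y,u_1,\dots,u_{p-1})$. By (10) and Part 3, one leaf accounts for a volume $O(t^{p+1})$ of this set. Therefore

$$N_S\gtrsim t^{-p}\gtrsim\varepsilon^{-p/(c+c_0)}.$$

Choose $c$ so large that $p/(c+c_0)>(p-\delta)/c$, and compare with (9). ∎

From dimension six on, no other direction selection rule can replace the merging step.

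**THEOREM 5.2.** *Let $n\ge6$. There are $a>0$, a sequence $\varepsilon\to0$, and polynomials $f_\varepsilon$ of one fixed degree with the following properties. They satisfy (A1)–(A3) with exact gradient ranges and a common $K$, and $\ell=O(\log(1/\varepsilon))$. Every bisection tree whose leaves form a certificate for $f_\varepsilon$ has $\gtrsim\varepsilon^{-a}N^*$ leaves.*

*Proof.* 1. *Construction.* Take coordinates $\xi_1,\xi_2,\xi_3$ in $\mathbb R^3$, with indices modulo 3. The three lines $\{\xi_{k+1}=0,\ \xi_{k+2}=1\}$ have mutual distance one. Let $r_k$ be the distance from line $k$, and let $\mathfrak a_k$ be the ideal generated by $\xi_{k+1}$ and $\xi_{k+2}-1$.

These ideals are pairwise comaximal, and hence so are their squares. By the Chinese remainder theorem there are polynomials $P,Q$ with $P\equiv\xi_{k+1}$ and $Q\equiv\xi_{k+2}-1$ modulo $\mathfrak a_k^2$ for each $k$. Put

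$$h=P^2+Q^2+(r_1r_2r_3)^4.$$

Then $h-r_k^2\in\mathfrak a_k^3$ and $h\gtrsim\min_kr_k^4$.

Let $\eta$ be a small power of two. Name six of the variables $u_k,v_k$, $k=1,2,3$, and put $f=h(\xi)$ with $\xi_k=(u_k-v_k)/\eta$. Then $f\ge0=f^*$ on $\mathbb R^n$. Let $\varepsilon=\eta^\nu$, where $\nu$ is a sufficiently large constant.

2. *The smallest certificate.* On $X$ we have $|\xi_k|\le1/\eta$. The generators of $\mathfrak a_k$ do not involve $\xi_k$. So there is a constant $C$ such that

$$|h-r_k^2|+|\partial_{\xi_k}h|\le\eta^{-C}r_k^3,\qquad|\nabla(h-r_k^2)|\le\eta^{-C}r_k^2.\tag{12}$$

In the tube $r_k\le\eta^{C+1}$ it follows that $h\asymp r_k^2$ and $\rho_{u_k},\rho_{v_k}\lesssim1$. The factors $\rho_i$ of the other four named variables are $O(\eta^{-1}(r_k^2+\varepsilon)^{-1/2})$. The contribution of the tube to $J$ is thus

$$\lesssim\eta^2\int_0^\infty\frac{\eta^{-4}\,r\,dr}{(r^2+\varepsilon)^2}\lesssim\frac1{\eta^2\varepsilon}.$$

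Outside the tubes, the integrand is bounded by a power of $1/\eta$ that does not depend on $\nu$. For large $\nu$, Theorem 3.6 gives $N^*\lesssim\eta^{-2}\varepsilon^{-1}$.

3. *Trees.* Fix any unused variables at nondyadic values. Consider the $(4\eta)^{-3}$ cubes $B=\{u_k,v_k\in I_k,\ k=1,2,3\}$, where the $I_k$ are dyadic intervals of length $4\eta$. Let $\Sigma_k(B)$ be the set of points in the relative interior of $B$ with

$$\xi_k=0,\qquad\xi_{k+1}=\sqrt\varepsilon,\qquad\xi_{k+2}=1+\sqrt\varepsilon.$$

Its projection onto $(u_1,u_2,u_3)$ has volume $\gtrsim\eta^3$. By (12), we have $\rho_{u_{k+1}},\rho_{u_{k+2}}\gtrsim1/(\eta\sqrt\varepsilon)$ on this set. By Lemma 3.2, a leaf meeting it has widths $O(\eta\sqrt\varepsilon)$ in these two variables. In particular, no leaf contains $B$.

The last node of the tree that contains $B$ is bisected in a direction where its side equals that of $B$. So for some $k=k(B)$, its $u_k$-side or its $v_k$-side is $I_k$. Every leaf meeting the relative interior of $B$ descends from this node.

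Choose $k$ that equals $k(B)$ for at least a third of the cubes, and let $\Sigma$ be the union of $\Sigma_k(B)$ over these cubes. The projection of $\Sigma$ has volume $\gtrsim1$. Since $u_k=v_k$ on $\Sigma$, one leaf accounts for a volume $O(\eta\cdot\eta^2\varepsilon)$ of it. The number of leaves is therefore

$$\gtrsim\eta^{-3}\varepsilon^{-1}\gtrsim\varepsilon^{-1/\nu}N^*.\qquad∎$$

**EXAMPLE 2.** Theorem 4.3 does not extend to arbitrary inclusion functions. Let $f=x_1^2(x_2-x_3)^4$ on $[-1,2]\times[0,1]^2$, and replace (2) by $F(Y)=(Y_1\cdot Y_1)(Y_2-Y_3)^4$, with the fourth power evaluated exactly. Cutting at $x_1=0$ gives a certificate of two boxes.

Now let $Y_1=[-1,2]$, let $Y_2$ and $Y_3$ be nested dyadic intervals, and put $\beta=\max_Y|x_2-x_3|$. Then $D_1=12\beta^4$ and $\max(D_2,D_3)\ge16\beta^4$. So Rule C never bisects the first side of such a box. Since $\min F(Y)=-2\beta^4$, it needs $\gtrsim\varepsilon^{-1/4}$ boxes.

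## 6. Summary and conclusions

For the mean value form under (A1)–(A3), the integral (3) measures the difficulty of a problem up to constants. Rule C is never worse than Rule A by more than a constant factor, and it can be exponentially better. With the monotonicity test, Rule B satisfies the same upper bounds as Rule C, which is consistent with their similar behavior in [7].

Against the smallest certificate, the exact exponent of the smear rules is $\lfloor n/2\rfloor$. Their loss comes from bisections that were needed at one stage and are useless at a later one. In two and three variables this costs only logarithmic factors. From six variables on, every bisection rule can lose a power of $1/\varepsilon$, while undoing such bisections gives the optimal order in every dimension.

The constants in our proofs grow quickly with $n$ and $K$, and the merging algorithm has not been tested numerically. The benchmark does not include certificates that use the monotonicity test or Newton steps. It remains open whether some bisection rule is within logarithmic factors of $N^*$ for $n=4$ and $n=5$.
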